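# Randomized ADMM for Quantization Below the Lipschitz Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) proved that the limit points of ADMM on a finite constraint set are $\rho$-stationary if the penalty $\rho$ exceeds a multiple of the Lipschitz constant $L$ of the gradient. This conclusion gets stronger as $\rho$ decreases. For the deterministic method, however, the known condition $\rho>\max\{L,2\mu\}$ cannot be relaxed, where $\mu$ is the weak convexity constant. We show that independent random masking of the projection step removes $L$ from the condition. For every sampling probability $p\in(0,1)$, the discrete iterates almost surely settle at a $\rho$-stationary point whenever $\rho>\max\{\ell,2\mu\}$. Here $\ell$ is the coordinate-wise curvature, which can be as small as $L/d$ in dimension $d$. This threshold is sharp. We then prove a polynomial iteration bound when $\rho-\ell$ is at least of order $\sqrt p\,L$. Finally, we show that the order $\sqrt p$ is optimal, by constructing convex quadratic problems on which the method needs exponential time.

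## 1 Introduction

Quantizing a model means minimizing a smooth loss over a product of small finite sets. The Alternating Direction Method of Multipliers (ADMM) suits this task because it separates the loss from the rounding step. Huang et al. (2021) analyzed the resulting algorithm, ADMM-Q, and an extension, ADMM-R, which rounds only a random subset of the coordinates in each iteration. Their main result (Theorem 3.9, extended to ADMM-R in their Theorem 5.1) is that every limit point is $\rho$-stationary provided that

$$\rho(\rho-\mu)>2L^2. \tag{1}$$

A point is $\rho$-stationary if it is a fixed point of a projected gradient step of length $1/\rho$. On a discrete set a short step is undone by rounding, so this property says little when $\rho$ is large. For $\rho\ge L$, even the worst feasible point of a convex problem can have it.

**Questions.** This leaves three issues open.

- How small can $\rho$ be if convergence is to be guaranteed?
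- Does randomization provably lead to better solutions?
- For which $\rho$ is the number of iterations polynomial?

We study the family of algorithms in which each block is rounded independently with probability $p\in(0,1]$, so that $p=1$ is ADMM-Q. The table compares our results with earlier ones.

| Result | Condition | Conclusion |
|---|---|---|
| Huang et al. (2021) | $\rho(\rho-\mu)>2L^2$ | limit points are stationary |
| Themelis and Patrinos (2020), $p=1$ | $\rho>\max\{L,2\mu\}$ | limit points are stationary |
| Theorem 3.7, any $p<1$ | $\rho>\max\{\ell,2\mu\}$ | a $\rho$-stationary point is reached and kept |
| Theorem 4.3 (shown for convex $f$) | $\rho>\ell+p(L-\ell)+\sqrt{2p}\,L$ | polynomial iteration bound |
| Theorem 5.1 | $\rho\ge C\ell+o(\sqrt p)L$ | exponential time is possible |

### 1.1 State of the art

**Nonconvex ADMM.** Hong et al. (2016) and Li and Pong (2015) proved convergence for large penalties, and the former also allow random block selection. The closest result to ours is due to Themelis and Patrinos (2020, Theorems 4.1 and 4.3). Through Douglas–Rachford splitting they obtain the condition $\rho>\max\{L,2\mu\}$, and they show that it is tight. The threshold in the case $p=1$ of our theorem is therefore theirs. For quantization of language models, Lucas et al. (2026) prove convergence to a feasible point under growing penalties with $\sum_r1/\rho_r<\infty$. None of these results gives a stationarity guarantee for a fixed penalty below $L$.

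**Coordinate methods.** In sparse optimization, coordinate-wise optimality conditions are known to be stronger than full-gradient ones (Beck and Eldar, 2013; Patrascu and Necoara, 2014). For randomized parallel gradient steps, the relevant curvature interpolates between $\ell$ and $L$ (Bradley et al., 2011; Richtárik and Takáč, 2016), and Lemma 4.1 is an estimate of this standard type. Yang (2026) treats nonconvex parallel updates under a majorization condition on every sampled subset. ADMM differs from these gradient methods because it evaluates the gradient at an auxiliary point that lags behind the discrete iterate. Theorem 5.1 shows that this lag changes the answer.

**Dynamics with inertia.** The proof of Theorem 3.7 borrows an idea from learning in games (Young, 2004; Marden et al., 2009): with positive probability all players wait until their memory is accurate, and then exactly one of them moves.

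## 2 Problem Formulation

We consider

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n\subseteq\mathbb R^d, \tag{2}$$

where each $\mathcal A_i\subseteq\mathbb R^{d_i}$ is finite and $|\mathcal A|\ge2$. Taking $n=1$ gives an arbitrary finite set. In quantization one usually has $n=d$.

We write $x_i$ and $\nabla_if$ for the $i$-th blocks of $x$ and $\nabla f$. We put $f_{\min}=\min_{\mathcal A}f$ and let $\delta$ be the smallest distance between distinct points of $\mathcal A$. The projection $\mathcal P_{\mathcal A}$ returns the lexicographically smallest nearest point, so it acts block by block.

**Definition 2.1** (Huang et al., 2021). A point $y\in\mathcal A$ is *$\rho$-stationary* if it is a nearest point of $\mathcal A$ to $y-\rho^{-1}\nabla f(y)$. Equivalently,

$$\langle\nabla_if(y),a_i-y_i\rangle+\tfrac\rho2\|a_i-y_i\|^2\ge0\qquad\text{for all }i\text{ and all }a_i\in\mathcal A_i .$$

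The next two examples show what is gained from a small $\rho$.

**Example 2.2.** On $\mathcal A=\{-1,1\}^d$, the point $y$ is $\rho$-stationary exactly when $y_i\nabla_if(y)\le\rho$ for all $i$. If $f$ is convex, every $x\in[-1,1]^d$ then satisfies $f(y)-f(x)\le\langle\nabla f(y),y-x\rangle\le2\rho d$. The guaranteed optimality gap is thus proportional to $\rho$.

**Example 2.3.** Let $n=d$, and let $f$ be a quadratic whose Hessian has all diagonal entries equal to $\ell>0$. Then $y$ is $\ell$-stationary exactly when no change of a single coordinate lowers $f$. Since $\mathcal A$ is finite, $\rho$-stationarity has the same meaning for all $\rho>\ell$ sufficiently close to $\ell$.

## 3 ADMM with Randomly Masked Projections (ADMM-R)

### 3.1 Description of ADMM-R

For $y\in\mathcal A$, the augmented Lagrangian is

$$\mathcal L(x,y,\lambda)=f(x)+\langle\lambda,x-y\rangle+\tfrac\rho2\|x-y\|^2 .$$

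Algorithm 1 is the ADMM-R of Huang et al. (2021) with independent, identically distributed masks.

> **Algorithm 1.** Input: $\rho>0$, $p\in(0,1]$, $x^0=y^0\in\mathcal A$, $\lambda^0\in\mathbb R^d$. For $r=0,1,2,\dots$:
>
> 1. Compute $\hat y^{r+1}=\mathcal P_{\mathcal A}(x^r+\rho^{-1}\lambda^r)$.
> 2. Draw independent Bernoulli($p$) variables $m_1^r,\dots,m_n^r$, independently of the past.
> 3. Set $y_i^{r+1}=m_i^r\hat y_i^{r+1}+(1-m_i^r)y_i^r$ for every $i$.
> 4. Set $x^{r+1}=\arg\min_x\mathcal L(x,y^{r+1},\lambda^r)$.
> 5. Set $\lambda^{r+1}=\lambda^r+\rho(x^{r+1}-y^{r+1})$.

We write $\mathcal F_r$ for the $\sigma$-field generated by $m^0,\dots,m^{r-1}$.

### 3.2 Convergence Analysis of ADMM-R

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz, with $L>0$.

**Assumption 3.2.** The function $f+\frac\mu2\|\cdot\|^2$ is convex, with $0\le\mu\le L$.

**Assumption 3.3.** There is $\ell\in[0,L]$ such that $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac\ell2\|h\|^2$ for all $x$ and all $h$ supported on one block.

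These assumptions hold throughout. The last two only name constants, since the first implies them with $\mu=\ell=L$. For a convex quadratic with $n=d$, the constant $\ell$ is the largest diagonal entry of the Hessian and $L$ is its largest eigenvalue.

Call an index $r$ *consistent* if $\lambda^r=-\nabla f(x^r)$. For $\rho>2\mu$, define

$$\theta=\max\Big\{\frac{L}{\rho+L},\ \frac{\mu}{\rho-\mu}\Big\}<1 .$$

The results of this section are proved in Appendix A. The first lemma says that $x$ tracks $y$, however large $L/\rho$ is.

**Lemma 3.4.** Let $\rho>2\mu$. Every $r\ge1$ is consistent, and every consistent $r$ satisfies $\|x^{r+1}-y^{r+1}\|\le\theta\|x^r-y^{r+1}\|$.

Once $x$ has caught up with $y$, a move of a single block is a descent step.

**Lemma 3.5.** Let $\rho>\max\{\ell,2\mu\}$, let $r$ be consistent, and suppose that $\|x^r-y^r\|<\frac{(\rho-\ell)\delta}{2(\rho+L)}$. If $y^{r+1}$ differs from $y^r$ in exactly one block, then $f(y^{r+1})<f(y^r)$.

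For large penalties we use a form of the decrease estimate of Themelis and Patrinos (2020).

**Lemma 3.6.** Let $\rho>t:=\max\{L,2\mu\}$ and let $r_0$ be consistent. For every sequence of masks and every $R\ge r_0$,

$$f(y^R)+\frac{\rho-t}{6}\sum_{r=r_0}^{R-1}\|y^{r+1}-y^r\|^2\le\mathcal L(x^{r_0},y^{r_0},\lambda^{r_0})+\frac\rho2\|x^{r_0}-y^{r_0}\|^2 .$$

**Theorem 3.7.** Suppose that

$$\rho>\begin{cases}\max\{\ell,2\mu\}&\text{if }0<p<1,\\ \max\{L,2\mu\}&\text{if }p=1.\end{cases} \tag{3}$$

Then, for every initialization, there almost surely exist a finite index $\bar r$ and a $\rho$-stationary point $\bar y$ such that, for all $r\ge\bar r$,

$$y^r=\bar y,\qquad\|x^r-\bar y\|\le\theta^{\,r-\bar r}\|x^{\bar r}-\bar y\|,\qquad\lambda^r=-\nabla f(x^r).$$

Condition (1) implies (3), so Theorem 3.7 contains the main theorem of Huang et al. (2021). The next example shows that the two cases of (3) can differ by a factor of $d$, and that this can separate the best feasible point from the worst.

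**Example 3.8.** Let $d$ be even, $n=d$, $\mathcal A=\{-1,1\}^d$ and $f(x)=\frac\ell2(\sum_ix_i)^2$. Then $L=d\ell$ and $\mu=0$. A point $y$ is $\rho$-stationary exactly when $\ell|\sum_iy_i|\le\rho$. Start from $x^0=y^0=\mathbf 1$ and $\lambda^0=-\nabla f(\mathbf 1)$.

For $p=1$, all coordinates of each iterate are equal, so $y^r=\pm\mathbf 1$. Hence, *for every penalty*, ADMM-Q visits only global maximizers of $f$ on $\mathcal A$. These points are not $\rho$-stationary when $\rho<L$. For any $p<1$ and $\ell<\rho<2\ell$, Theorem 3.7 shows that ADMM-R almost surely ends at a global minimizer.

**Remark 3.9.** No term in (3) can be lowered. Example 3.8 shows this for $L$. For the other two terms, take $\mathcal A=\{-1,1\}$.

- If $f(x)=\frac\ell2x^2$ and $\rho<\ell$, there is no $\rho$-stationary point.
- If $f(x)=-\frac\mu2x^2$, step 4 is not well defined for $\rho\le\mu$. For $\mu<\rho<2\mu$ and $r\ge1$, it gives $x^{r+1}-y^{r+1}=-\frac{\mu}{\rho-\mu}(x^r-y^{r+1})$. The factor exceeds one in modulus, so $|x^r|\to\infty$ for all masks when $|\lambda^0|$ is large.

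**Remark 3.10.** Independence of the masks matters. If all blocks share one mask, the iterates in Example 3.8 again stay in $\{\pm\mathbf 1\}$.

## 4 Iteration Complexity of ADMM-R

The proof of Theorem 3.7 waits for a rare pattern of masks, so it gives no useful time bound. The augmented Lagrangian does not supply one either, since it need not dominate $f(y^r)$ when $\rho<L$. We use a different Lyapunov function. Put

$$B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad L_p=(1-p)\ell+pL .$$

For $\rho>2\mu$, define the margin

$$\kappa=\begin{cases}\rho-L_p-(L+\mu)\sqrt{\dfrac{2p(\rho-\mu)}{\rho-2\mu}}&\text{if }\rho\le L,\\[2mm] \frac13\big(\rho-\max\{L,2\mu\}\big)&\text{if }\rho>L.\end{cases} \tag{4}$$

For every $\rho>\max\{\ell,2\mu\}$, the margin is positive once $p$ is small enough. The proofs for this section are in Appendix B.

**Lemma 4.1.** Fix $y,D\in\mathbb R^d$ and let $\Delta_i=m_iD_i$, where the $m_i$ are independent Bernoulli($p$) variables. Then $\mathbb E\,B(y+\Delta,y)\le\frac p2L_p\|D\|^2$.

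**Lemma 4.2.** Let $2\mu<\rho\le L$ and $\kappa>0$. There are constants $c,c'>0$ such that

$$\Psi^r=f(y^r)+c\,B(y^r,x^r)+c'\|y^r-x^r\|^2$$

satisfies $\Psi^r\ge f(y^r)$ and, for every consistent $r$,

$$\mathbb E\big[\Psi^{r+1}+\tfrac\kappa2\|y^{r+1}-y^r\|^2\,\big|\,\mathcal F_r\big]\le\Psi^r .$$

At a consistent index the augmented Lagrangian has this form with $c=-1$. The lemma therefore uses the Bregman term with the opposite sign.

**Theorem 4.3.** Let $\rho>2\mu$, $\kappa>0$ and $\lambda^0=-\nabla f(y^0)$. Set $J=2(f(y^0)-f_{\min})/(\kappa\delta^2)$.

1. For every $r$, $\mathbb Ef(y^r)\le f(y^0)$.
2. The expected number of block changes in the entire run is at most $J$.
3. For $\varepsilon\in(0,1]$, the expected number of indices $r$ at which $y^r$ is not $(1+\varepsilon)\rho$-stationary is at most $J\,(p^{-1}+T_\varepsilon)$, where
$$T_\varepsilon=\Big\lceil\frac1{1-\theta}\log\frac{2(\rho+L)\operatorname{diam}\mathcal A}{(1-\theta)\,\varepsilon\rho\delta}\Big\rceil .$$

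Since $\mathcal A$ is finite, $(1+\varepsilon)\rho$-stationarity coincides with $\rho$-stationarity for all small $\varepsilon$.

**Remark 4.4.** Let $f$ be convex, $\mathcal A=\{-1,1\}^d$ and $L\ge2\ell>0$. The choice $\rho=2\ell$, $p=\ell^2/(16L^2)$ gives $\kappa\ge\ell/2$. By Example 2.2, the limit has optimality gap at most $4\ell d$, and Theorem 4.3 applies. In contrast, ADMM-Q has gap $Ld/2$ in Example 3.8 for every penalty.

## 5 An Exponential Lower Bound

By Lemma 4.1, projected gradient descent with the same masks decreases $f$ in expectation as soon as $\rho>L_p$. One might therefore hope to replace $\sqrt p$ by $p$ in (4). This is impossible, even for convex quadratics.

**Theorem 5.1.** For every $\eta\in(0,1)$ there are $p_0,\varepsilon,C_\eta>0$ with the following property. For each $p\in(0,p_0]$ and all sufficiently large $N$, there are a convex quadratic instance of (2) with $n=d=3N+1$ and a point $y^0\in\mathcal A$ such that

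$$\ell\le\eta,\qquad L\le C_\eta/\sqrt p,\qquad\delta=2,\qquad\operatorname{diam}\mathcal A\le3\sqrt N,\qquad f(y^0)-f_{\min}\le N .$$

Moreover, if Algorithm 1 is run with $\rho=1$ and $\lambda^0=-\nabla f(y^0)$, then with probability at least $1/2$ there are at least $e^{p^2N/40}$ indices $r$ at which $y^r$ is not $(1+\varepsilon)$-stationary.

Theorem 3.7 applies to these instances, so the run does converge, but only after exponentially many steps. Given a constant $C\ge1$ and a function $\varphi(p)=o(\sqrt p)$, take $\eta=1/(2C)$ and $p$ small. The instances then satisfy $\rho\ge C\ell+\varphi(p)L$. Hence no condition of this form yields a polynomial bound. Theorems 4.3 and 5.1 match in their order in $p$, although their constants do not match.

The construction, given in Appendix C, couples one coordinate with a large step, the *switch*, to $N$ binary coordinates. The Hessian has two nonzero eigenvalues, and $x$ follows $y$ quickly in one eigendirection and slowly in the other. When the switch flips, the fast direction drags the binary coordinates uphill before the slow direction reacts. When the slow direction catches up, it flips the switch back.

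# Supplementary Materials

Dividing $f$ and $\lambda$ by $\rho$ leaves $x^r$ and $y^r$ unchanged and divides $L,\mu,\ell,\kappa$ by $\rho$. **All proofs therefore take $\rho=1$.**

## A Proofs in Section 3.2

Say that a differentiable function $\phi$ has *curvature in* $[-m,M]$ if

$$-\tfrac m2\|x'-x\|^2\le B_\phi(x',x)\le\tfrac M2\|x'-x\|^2\qquad\text{for all }x,x',$$

where $B_\phi$ is defined like $B$ in Section 4. In that case $\phi+\frac m2\|\cdot\|^2$ is convex with $(M+m)$-Lipschitz gradient. Put $u=x'-x$ and $w=\nabla\phi(x')-\nabla\phi(x)$. The standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) give

$$\langle w+mu,\ w-Mu\rangle\le0,\qquad B_\phi(x,x')\ge-\frac m2\|u\|^2+\frac{\|w+mu\|^2}{2(M+m)} . \tag{5}$$

For $m=M$, the first inequality says that $\nabla\phi$ is $M$-Lipschitz. The function $f$ has curvature in $[-\mu,L]$.

In Appendices A and B we write

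$$g^r=\nabla f(x^r),\quad w^r=y^r-x^r,\quad u^{r+1}=x^{r+1}-x^r,\quad D^r=\hat y^{r+1}-y^r,\quad\Delta^r=y^{r+1}-y^r .$$

At a consistent index, the point being projected is $y^r-(g^r+w^r)$. So for every block $i$ and every $a_i\in\mathcal A_i$,

$$\langle g_i^r+w_i^r,D_i^r\rangle+\tfrac12\|D_i^r\|^2\le\langle g_i^r+w_i^r,a_i-y_i^r\rangle+\tfrac12\|a_i-y_i^r\|^2 . \tag{6}$$

Taking $a_i=y_i^r$ and summing over the sampled blocks gives

$$\langle g^r+w^r,\Delta^r\rangle+\tfrac12\|\Delta^r\|^2\le0 . \tag{7}$$

Assumption 3.1 also gives

$$\|\nabla f(y^r)-(g^r+w^r)\|\le(1+L)\|w^r\| . \tag{8}$$

**Proof of Lemma 3.4.** The subproblem in step 4 is strongly convex because $\mu<1$. Its optimality condition is $g^{r+1}+\lambda^r+x^{r+1}-y^{r+1}=0$, that is, $\lambda^{r+1}=-g^{r+1}$. For consistent $r$ it follows that

$$w^{r+1}=g^{r+1}-g^r,\qquad y^{r+1}-x^r=u^{r+1}+w^{r+1}. \tag{9}$$

Put $e=y^{r+1}-x^r$ and $w=w^{r+1}$. Substituting $u=e-w$ in the first inequality of (5) yields

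$$\Big\langle w+\frac{\mu}{1-\mu}e,\ w-\frac{L}{1+L}e\Big\rangle\le0 .$$

Thus $w$ lies in the ball whose diameter joins $-\frac\mu{1-\mu}e$ to $\frac L{1+L}e$. Every point of this ball has norm at most $\theta\|e\|$. ∎

**Proof of Lemma 3.5.** By Assumption 3.3, (7) and (8),

$$f(y^{r+1})-f(y^r)\le(1+L)\|w^r\|\|\Delta^r\|-\tfrac{1-\ell}2\|\Delta^r\|^2 .$$

The right side is negative because $\|\Delta^r\|\ge\delta$. ∎

**Proof of Lemma 3.6.** Let $\mathcal L^r=\mathcal L(x^r,y^r,\lambda^r)=f(x^r)+\langle g^r,w^r\rangle+\frac12\|w^r\|^2$ for $r\ge r_0$. Since $L<1$, we have $\mathcal L^r\ge f(y^r)$.

By (7), the update of $y$ does not increase $\mathcal L$. Write $u=u^{r+1}$ and $w=w^{r+1}$. By (9), the updates of $x$ and $\lambda$ together change $\mathcal L$ by

$$B(x^{r+1},x^r)+\|w\|^2-\langle u,w\rangle-\tfrac12\|u\|^2=\|w\|^2-B(x^r,x^{r+1})-\tfrac12\|u\|^2 .$$

The function $f$ has curvature in $[-t/2,t]$, so (5) gives

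$$\begin{aligned}B(x^r,x^{r+1})&\ge-\frac t4\|u\|^2+\frac{\|w+tu/2\|^2}{3t}\\&=\frac{\|w\|^2}t-\frac t2\|u\|^2-\frac2{3t}\big\langle w+\tfrac t2u,\,w-tu\big\rangle\ \ge\ \frac{\|w\|^2}t-\frac t2\|u\|^2 .\end{aligned}$$

Hence $\mathcal L^r-\mathcal L^{r+1}\ge(1-t)\big(\|w^{r+1}\|^2+\frac12\|u^{r+1}\|^2\big)$. Since $\Delta^r=u^{r+1}+w^{r+1}-w^r$,

$$\sum_{r=r_0}^{R-1}\|\Delta^r\|^2\le3\|w^{r_0}\|^2+6\sum_{r=r_0}^{R-1}\big(\|w^{r+1}\|^2+\tfrac12\|u^{r+1}\|^2\big)\le3\|w^{r_0}\|^2+\frac{6(\mathcal L^{r_0}-f(y^R))}{1-t}.$$

Rearranging proves the lemma. ∎

**Proof of Theorem 3.7.** Let $E$ be the event that $y^r$ is eventually constant. If $p=1$, Lemma 3.6 with $r_0=1$ gives $\sum_r\|\Delta^r\|^2<\infty$. Each nonzero $\Delta^r$ has norm at least $\delta$, so $E$ holds.

Now let $p<1$. The pairs $(x^r,y^r)$ with $r\ge1$ form a time-homogeneous Markov chain. Set

$$R=\max\Big\{\|w^1\|,\ \frac{\theta\operatorname{diam}\mathcal A}{1-\theta}\Big\}.$$

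By Lemma 3.4, the set of states with $\|x-y\|\le R$ is invariant. Let $\pi(x,y)$ be the probability of $E$ from the state $(x,y)$, and let $\pi_a=\inf_{\|x-a\|\le R}\pi(x,a)$. Choose $T$ with $\theta^TR<\frac{(1-\ell)\delta}{2(1+L)}$.

Start from a state $(x,a)$ with $\|x-a\|\le R$. With probability $(1-p)^{nT}$, the next $T$ masks all vanish. After that, the distance condition of Lemma 3.5 holds for as long as $y$ stays at $a$. While $\hat y=a$, the masks have no effect and the trajectory is deterministic. There are two cases.

- If $\hat y=a$ forever, then $E$ occurs.
- Otherwise, consider the first iteration with $\hat y\ne a$, and fix a block $i$ with $\hat y_i\ne a_i$. With probability $p(1-p)^{n-1}$, only block $i$ is sampled. By Lemma 3.5, $y$ then moves to a point $a'$ with $f(a')<f(a)$.

With $\beta=p(1-p)^{nT+n-1}$, we obtain

$$\pi_a\ge\beta\min\big(\{1\}\cup\{\pi_{a'}:f(a')<f(a)\}\big).$$

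Induction on the rank of $f(a)$ gives $\pi_a\ge\beta^{|\mathcal A|}$ for all $a$. Therefore $\mathbb P(E\mid\mathcal F_r)\ge\beta^{|\mathcal A|}$ for every $r\ge1$. By Lévy's zero–one law, the left side converges almost surely to the indicator of $E$. So $\mathbb P(E)=1$.

In both cases, choose $\bar r\ge1$ with $y^r=\bar y$ for all $r\ge\bar r$. Lemma 3.4 gives the stated rate, and so $x^r+\lambda^r\to\bar y-\nabla f(\bar y)$. Almost surely, each block $i$ is sampled infinitely often. Thus $\bar y_i$ is a nearest point of $\mathcal A_i$ to $x_i^r+\lambda_i^r$ for infinitely many $r$. Passing to the limit shows that $\bar y$ is stationary. ∎

## B Proofs in Section 4

**Proof of Lemma 4.1.** Start from $y+pD$ and add the centered increments $(m_i-p)D_i$ one block at a time. Each increment is independent of the point to which it is added. By Assumption 3.3, it raises the expected value of $f$ by at most $\frac\ell2p(1-p)\|D_i\|^2$. Hence

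$$\mathbb Ef(y+\Delta)\le f(y+pD)+\tfrac\ell2p(1-p)\|D\|^2\le f(y)+p\langle\nabla f(y),D\rangle+\tfrac p2L_p\|D\|^2 .$$

Since $\mathbb E\Delta=pD$, this is the claim. ∎

**Proof of Lemma 4.2.** Here $\mu<\frac12$ and $L\ge1$. Define

$$\omega=\frac{1-\mu}{1-2\mu},\qquad\chi=(L+\mu)\sqrt{2p\omega},\qquad c=\frac{\chi}{2\omega-\chi},\qquad b=c(\omega-1)=\frac{c\mu}{1-2\mu}.$$

Since $\kappa=1-L_p-\chi>0$, we have $0<\chi<1$. It follows that $c>0$ and $c\mu\le b\le1$. Let

$$V(x,y)=f(y)+cB(y,x)+\tfrac b2\|y-x\|^2,\qquad\Psi^r=V(x^r,y^r)+c\|w^r\|^2 .$$

Weak convexity and $b\ge c\mu$ give $V(x,y)\ge f(y)$, so $\Psi^r\ge f(y^r)$.

*The update of $x$.* Write $u=u^{r+1}$ and $w=w^{r+1}$. The three-point identity for $B$ and (9) give

$$B(y^{r+1},x^r)=B(y^{r+1},x^{r+1})+B(x^{r+1},x^r)+\|w\|^2 .$$

Weak convexity gives $B(x^{r+1},x^r)\ge-\frac\mu2\|u\|^2$ and $\langle u,w\rangle\ge-\mu\|u\|^2$. Therefore

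$$\begin{aligned}V(x^r,y^{r+1})-\Psi^{r+1}&=cB(x^{r+1},x^r)+b\langle u,w\rangle+\tfrac b2\|u\|^2\\&\ge\tfrac12\big(b(1-2\mu)-c\mu\big)\|u\|^2=0 .\end{aligned} \tag{10}$$

*The update of $y$.* Now drop the index $r$, so that $w=w^r$, and put $h=\nabla f(y)-g$. Expanding $V$ and using (7),

$$\begin{aligned}V(x,y+\Delta)-V(x,y)&=\langle g+(1+c)h+bw,\Delta\rangle+(1+c)B(y+\Delta,y)+\tfrac b2\|\Delta\|^2\\&\le\langle(1+c)h-(1-b)w,\Delta\rangle+(1+c)B(y+\Delta,y)-\tfrac{1-b}2\|\Delta\|^2 .\end{aligned}$$

Let $\phi=(1+c)f-\frac{1-b}2\|\cdot\|^2$ and $K=(1+c)(L+\mu)$. Because $L\ge1$ and $0\le b\le1$, the function $\phi$ has curvature in $[-K,K]$. Hence

$$\|(1+c)h-(1-b)w\|=\|\nabla\phi(y)-\nabla\phi(x)\|\le K\|w\| .$$

Conditionally on $\mathcal F_r$, we have $\mathbb E\Delta=pD$ and $\mathbb E\|\Delta\|^2=p\|D\|^2$. Lemma 4.1 and the inequality $Kp\|w\|\|D\|\le c\|w\|^2+\frac{K^2p^2}{4c}\|D\|^2$ now give

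$$\mathbb E[V(x^r,y^{r+1})\mid\mathcal F_r]\le\Psi^r-\frac p2\Big(1-b-(1+c)L_p-\frac{pK^2}{2c}\Big)\|D\|^2 .$$

The choice of $c$ makes $pK^2/(2c)=c\omega$. The bracket therefore equals

$$1-L_p-c\big(2\omega-(1-L_p)\big)\ \ge\ 1-L_p-c(2\omega-\chi)=\kappa .$$

Combining this with (10) proves the lemma, with $c'=c+b/2$. ∎

**Proof of Theorem 4.3.** The index $0$ is consistent and $w^0=0$. We apply Lemma 3.6 if $L<1$ and Lemma 4.2 if $L\ge1$. In either case, for every $R$,

$$\mathbb Ef(y^R)+\frac\kappa2\sum_{r<R}\mathbb E\|\Delta^r\|^2\le f(y^0).$$

This proves part 1 and gives $\sum_r\mathbb E\|\Delta^r\|^2\le J\delta^2$. Each block change contributes at least $\delta^2$ to the sum, which proves part 2.

For part 3, suppose that $D^r=0$ and $\|w^r\|\le\frac{\varepsilon\delta}{2(1+L)}$. By (6) and (8), every $a_i\in\mathcal A_i$ with $a_i\ne y_i^r$ satisfies

$$\langle\nabla_if(y^r),a_i-y_i^r\rangle+\tfrac{1+\varepsilon}2\|a_i-y_i^r\|^2\ge\tfrac\varepsilon2\|a_i-y_i^r\|\big(\|a_i-y_i^r\|-\delta\big)\ge0 .$$

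So $y^r$ is $(1+\varepsilon)$-stationary. It remains to count the indices at which one of the two suppositions fails.

Since $\mathbb E\|\Delta^r\|^2=p\,\mathbb E\|D^r\|^2$, the expected number of indices with $D^r\ne0$ is at most $J/p$.

By Lemma 3.4, $w^r=0$ until $y$ first changes, and $\|w^r\|\le\operatorname{diam}\mathcal A/(1-\theta)$ always. Moreover, $\|w^r\|$ contracts by the factor $\theta$ in each iteration that leaves $y$ unchanged. As $\theta^k\le e^{-k(1-\theta)}$, each change of $y$ accounts for at most $T_\varepsilon$ indices with $\|w^r\|>\frac{\varepsilon\delta}{2(1+L)}$. By part 2, the expected number of such indices is at most $JT_\varepsilon$. ∎

## C Proof of Theorem 5.1

The notation introduced in this appendix is local to it.

### C.1 The instance

Fix the following constants, which depend only on $\eta$:

$$k=\max\{10,4/\eta\},\quad\gamma=\frac1{100k^2},\quad\varepsilon=\frac1{10k},\quad p_0=\frac\gamma{768},$$

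$$v_*=1+\frac k2,\qquad\tau=kv_*-\frac12,\qquad\tau'=v_*+\frac14 .$$

For $p\le p_0$, put

$$\sigma=\sqrt{12p/\gamma},\qquad\nu=p/\sigma,\qquad q=3/\sigma,\qquad T=2\lceil5/\nu\rceil,\qquad L=8k^2T/\gamma .$$

These choices give

$$\sigma\le\tfrac18,\qquad\nu q=\tfrac\gamma4,\qquad\nu\le\tfrac\gamma{96},\qquad\tfrac\gamma T\le\tfrac\nu2,\qquad q\le L .$$

Since $\nu=\sqrt{p\gamma/12}$, we also have $L\le C_\eta/\sqrt p$ for a constant $C_\eta$.

Let $K=N\sigma/\tau$ and $M=\sqrt{K\tau'}$. We take $f(x)=\frac12\|Cx\|^2$, where $C$ has two rows and the following columns.

- One *switch* coordinate has the set $\{-M,M\}$ and the column $\frac{\sqrt K}M(-1,1)^\top$.
- Each of $N$ *binary* coordinates has the set $\{-1,1\}$ and the column $\frac{\sqrt K}{N\sigma}(1,k)^\top$.
- Each of $2N$ *pinned* coordinates has the set $\{0\}$. Their columns are chosen next.

Let $C_0$ consist of the first $N+1$ columns. Its squared Frobenius norm is

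$$\frac2{\tau'}+\frac{1+k^2}{\tau\sigma}\le1+\frac2\sigma\le q .$$

Hence $P=\operatorname{diag}(q,L)-C_0C_0^\top$ is positive semidefinite. For the pinned coordinates, use $N$ copies of each of the two columns of $(P/N)^{1/2}$. Then $CC^\top=\operatorname{diag}(q,L)$, so $\nabla f$ has Lipschitz constant $L$.

The diagonal entry of the Hessian at the switch is $2/\tau'\le\eta$, and all other diagonal entries are $O(1/N)$. For large $N$ we therefore have $\ell\le\eta$. We also have $1\le M\le\sqrt N$, so $\delta=2$ and $\operatorname{diam}\mathcal A\le3\sqrt N$.

### C.2 Reduced dynamics

For $y\in\mathcal A$, let $Ms$ be the value of the switch and let $\sigma Y$ be the mean of the binary coordinates. Put

$$u=Y-s,\qquad v=s+kY,\qquad(\xi,\zeta)^\top=Cx/\sqrt K .$$

Then $Cy=\sqrt K(u,v)^\top$. We start from $s=1$ and $|Y-\frac12|\le\frac2{N\sigma}$. For large $N$, this gives $f(y^0)-f_{\min}\le f(y^0)=\frac K2(u^2+v^2)\le N$.

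A superscript $+$ denotes the next iterate. Equation (9) reads $C^\top C(x^+-x)=y^+-x^+$. Multiplying it by $C$ gives

$$\xi^+-u^+=a(\xi-u^+)\quad\text{with }a=\frac q{1+q},\qquad\zeta^+=\frac{L\zeta+v^+}{1+L}. \tag{11}$$

It also gives $y-x=C^\top(CC^\top)^{-1}C(y-x)$, an identity that holds trivially at $r=0$. The point being projected is therefore $y-\sqrt K\,C^\top(\tilde\xi,\tilde\zeta)^\top$, where

$$\tilde\xi=\xi+(u-\xi)/q,\qquad\tilde\zeta=\zeta+(v-\zeta)/L .$$

Define $G=\tilde\xi+k\tilde\zeta$ and $H=\tilde\zeta-\tilde\xi$. The binary entries of the projected point are $y_i-G/\tau$, and its switch entry is $M(s-H/\tau')$. This yields the first of three rules.

**(R1)** $Y$ can fall only if $G\ge\tau$, and it can rise only if $G\le-\tau$. The switch can flip only if $sH\ge\tau'$.

Call a step *regular* if $Y^+-Y$ is within $\nu/4$ of its conditional mean. The quantity $\sigma(Y^+-Y)$ is an average of $N$ conditionally independent variables, each with range at most $2$. By Hoeffding's inequality, a step is irregular with conditional probability at most $2e^{-p^2N/32}$.

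The conditional mean of $Y^+-Y$ is $-\nu(1+\sigma Y)$ if $G>\tau$, and it is $\nu(1-\sigma Y)$ if $G<-\tau$. In all cases its modulus is at most $\nu(1+\sigma|Y|)$. This gives the second rule.

**(R2)** In a regular step from $|Y|\le2$, we have $|Y^+-Y|\le2\nu$. In such a step, $Y$ falls by at least $\nu/2$ if $G>\tau$, and rises by at least $\nu/2$ if $G<-\tau$.

Finally, $\zeta$ is a convex combination of the values of $v$ so far, and $|v|\le4k$ when $|Y|\le3$. The choice of $L$ then gives the third rule.

**(R3)** As long as $|Y|$ has not exceeded $3$, we have $k|\zeta^+-\zeta|\le\gamma/T$ and $k|\tilde\zeta-\zeta|\le\gamma/T$.

Equation (11) and the three rules are unchanged when the signs of all variables are reversed. The arguments below keep $|Y|\le2$ at every step, so (R2) and (R3) always apply.

### C.3 A recurrent set of states

Put $U=u+\frac12$ and $W=k(\zeta-v_*)$. Let $\mathcal S$ be the set of states with $s=1$ that satisfy the following conditions:

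- **(S1)** $|\xi-u|\le\gamma$;
- **(S2)** $U+W\le3\gamma$ and $W\le3\gamma$;
- **(S3)** $-6\gamma\le U\le\frac32$ and $k\zeta\ge-\tau-\frac34$;
- **(S4)** $U\ge\frac13$ or $W\ge-\frac38$.

When $s=1$ we have $v=v_*+kU$. The initial state has $\xi=u$, $W=k^2U$ and $U=O(1/N)$, so it lies in $\mathcal S$ for large $N$. By (S1) and (R3), the states in $\mathcal S$ satisfy

$$|G-\tau-(U+W)|\le2\gamma,\qquad\big|H-\tau'-(W/k-U+\tfrac14)\big|\le2\gamma . \tag{12}$$

**Lemma C.1.** A regular step from $\mathcal S$ in which the switch does not flip ends in $\mathcal S$.

*Proof.* By (11), $(1+L)W^+=LW+k^2U^+$. We check the four conditions in turn.

(S1) We have $|\xi^+-u^+|\le a(\gamma+2\nu)\le\gamma$, because $2\nu q\le\gamma$.

(S2) If $U+W>2\gamma$, then $G>\tau$ by (12). So $U$ falls by at least $\nu/2$, while $W$ rises by at most $\gamma/T\le\nu/2$. If $U+W\le2\gamma$, the sum rises by at most $2\nu+\nu/2\le\gamma$. In both cases $U^++W^+\le3\gamma$. It follows that $(1+L)W^+\le3\gamma L+k^2(3\gamma-W^+)$, and so $W^+\le3\gamma$.

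(S3) If $Y$ falls, then (R1) and (12) give $U\ge-W-2\gamma\ge-5\gamma$, so $U^+\ge-6\gamma$. If $Y$ rises, then $u+k\zeta-2\gamma\le G\le-\tau$. This gives $u\le\frac34+2\gamma$, so $U^+\le\frac32$. Finally, $v^+=v_*+kU^+>0$, so $\zeta^+\ge\min\{\zeta,0\}$.

(S4) If $W\ge-\frac38$, then $W^+\ge-\frac38$, because $k^2U^+\ge-0.06$. If $W<-\frac38$, then $U\ge\frac13$, and $Y$ can fall only when $U\ge-W-2\gamma>\frac38-2\gamma$. Hence $U^+\ge\frac13$. ∎

**Lemma C.2.** Suppose that the switch flips in a step from $\mathcal S$, and that this step and the next $T-1$ steps are regular. Then the state after these $T$ steps lies in $-\mathcal S$.

*Proof.* The flip requires $H\ge\tau'$. By (12) and (S2), $U\le\frac14+3\gamma<\frac13$. Then (S4) gives $W\ge-\frac38$, and so

$$Z:=k\zeta-\tau=W+\tfrac12\in\big[\tfrac18,\ \tfrac12+3\gamma\big].$$

Reverse all signs and index the states by $j=0,\dots,T$. Then

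$$s_0=-1,\quad s_1=1,\quad k\zeta_0=-\tau-Z,\quad|\xi_0-u_0|\le\gamma,\quad u_1\in[-2,-1].$$

We show by induction that $s_j=1$ and $u_1\le\dots\le u_j\le1$ for $1\le j\le T$. Suppose that this holds up to $j$. Unrolling (11) gives

$$\xi_j-u_j=a^j(\xi_0-u_0+2)-\sum_{i=1}^ja^{j-i+1}(Y_i-Y_{i-1}).$$

The sum has modulus at most $2\nu q=\gamma/2$. Since $\tilde\xi_j$ lies between $u_j$ and $\xi_j$, this and (R3) yield

$$-\tfrac\gamma2\le\tilde\xi_j-u_j\le3a^j+\tfrac\gamma2,\qquad|k\tilde\zeta_j+\tau+Z|\le2\gamma . \tag{13}$$

In particular, $-3\le\tilde\xi_j\le5$ and $\tilde\zeta_j<0$. Thus $G_j<5<\tau$ and $H_j<3<\tau'$. By (R1), $Y$ does not fall and the switch does not flip. If $Y$ rises, then $G_j\le-\tau$, and (13) gives $u_j\le Z+3\gamma$. Hence $u_{j+1}\le1$, which completes the induction.

For $j\ge T/2$, we have $a^j\le q/j\le q\nu/5=\gamma/20$. If also $u_j<0$, then (13) gives $G_j+\tau\le u_j+3\gamma-Z<0$, so $u$ rises by at least $\nu/2$. There are at least $5/\nu$ steps from $j=T/2$ to $j=T$, and $u$ is nondecreasing and at least $-2$. It follows that $u_T\ge0$.

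At time $T$ we therefore have

$$s_T=1,\qquad|\xi_T-u_T|\le\gamma,\qquad U_T\in[\tfrac12,\tfrac32],\qquad-\tau-\tfrac34\le k\zeta_T<0 .$$

The last inequality gives $W_T<-kv_*<-\frac32$. So the sign-reversed state satisfies (S1)–(S4). ∎

### C.4 Conclusion

For a state in $\mathcal S$, the derivative of $f$ at $y$ in the switch coordinate is $M(v-u)/\tau'$. By Definition 2.1, $(1+\varepsilon)$-stationarity would require $v-u\le(1+\varepsilon)\tau'$. However, (S3) and $\tau'\le k$ give

$$v-u=\tau'+\tfrac14+(k-1)U\ \ge\ \tau'+\tfrac15\ >\ (1+\varepsilon)\tau' .$$

So $y$ is not $(1+\varepsilon)$-stationary in any state of $\mathcal S$. By symmetry, the same holds for $-\mathcal S$.

Let $R=\lceil e^{p^2N/36}\rceil$. The first $R$ steps are all regular with probability at least $1-2Re^{-p^2N/32}$, which exceeds $1/2$ for large $N$. On this event, Lemmas C.1 and C.2 show that the run returns to $\mathcal S\cup(-\mathcal S)$ at intervals of at most $T$ steps up to time $R$. Hence at least $R/T-1$ iterates fail to be $(1+\varepsilon)$-stationary. Since $T$ does not depend on $N$, this number exceeds $e^{p^2N/40}$ for large $N$. ∎
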